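\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\TV}{TV}
\newcommand{\T}{\mathbb T}

\title{Which optimal policy does Fisher--Rao PPO choose?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fisher--Rao PPO (FR-PPO) improves the value at every step, and on a finite Markov decision process (MDP) it stops at an optimal policy. We ask which one. For the ordinary Fisher--Rao flow the answer is the solution of a convex program. We prove that deciding which of two optimal actions FR-PPO selects is EXPTIME-complete, so that, unconditionally, no polynomial-time algorithm predicts it. This holds for every constant step size, with two actions and the uniform initial policy. With a non-uniform reference measure it holds for every fixed discount factor. On Polish spaces we show that the policies travel a finite distance and converge in norm whenever an optimal policy has densities bounded in $L^2$. Without that hypothesis there is a single MDP, with finitely many states and actions in $[0,1]$, on which the values increase to the optimum, the policies oscillate forever, and the selected action is undecidable. The lower bounds come from an exact simulation of recurrent ReLU networks, and they also apply to the continuous-time limit of FR-PPO.
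\end{abstract}

\section{Introduction}

An MDP may have many optimal policies, and a convergence theorem for the value does not say which of them an algorithm returns. This choice is the implicit bias of the algorithm. For the Fisher--Rao (FR) flow, the continuous-time form of natural policy gradient, it has a simple description. The limit is the optimal policy closest to the initial policy in an occupancy weighted Kullback--Leibler divergence \cite{MC}.

Lascu, \v{S}i\v{s}ka and Szpruch \cite{LSS} obtain FR-PPO by applying the FR distance to \emph{squared} densities. The update is a projection in $L^2_\lambda$, where $\lambda$ is a reference measure on the actions. They prove monotonic improvement and sublinear convergence of the values, both for the update and for the projected flow that arises as the step size vanishes. They also point out that these estimates do not give convergence of the policies \cite[Remark E.4]{LSS}.

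This paper asks whether the policies converge, and to what. By analogy with the FR flow one might expect some $L^2$ projection of the initial policy onto the optimal set. We show that no tractable description exists. A projection forgets how hard a probability has been pushed against the boundary. A state can therefore serve as an erasable memory or as a switch, and FR-PPO can run an arbitrary computation while improving the value at every state.

\subsection{Our contribution}

All results concern the exact, unregularized update in the direct parametrization, on an ordinary discounted MDP without constraints.
\begin{itemize}[leftmargin=5mm]
\item On Polish spaces, if some optimal policy has densities bounded in $L^2_\lambda$, then at each state the policies follow a path of explicitly bounded length and converge in $L^2_\lambda$ to an optimal policy (Theorem \ref{thm:conv}).
\item On finite MDPs, predicting the limit is EXPTIME-complete, even when the probability in question is known to be exactly $0$ or exactly $1$ (Theorem \ref{thm:exp}). The two-action case applies to tabular projected Q-ascent.
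\item If the optimal policies have no density, the policies may fail to converge even weakly, and on one fixed MDP the action selected at a given state is undecidable (Theorem \ref{thm:undec}).
\end{itemize}

\subsection{Related work}

For finitely many actions and uniform $\lambda$, FR-PPO is Euclidean policy mirror descent, also called projected Q-ascent \cite{Xiao}. It terminates after finitely many steps \cite{LZ,Liu}. Li and Wei prove convergence of the policies on finite MDPs for general decomposable mirror maps \cite{LW1}, and give a counterexample for non-decomposable ones \cite{LW2}. These results do not identify the Euclidean limit. Theorem \ref{thm:conv} extends Euclidean policy convergence to Polish spaces, where there need be no gap between optimal and suboptimal actions.

Descriptions of the implicit bias are known for other schemes. Natural actor-critic is biased towards high entropy \cite{HJT}, and a vanishing regularizer selects the maximum entropy optimal policy \cite{LLZ}. M\"uller and Cayci \cite{MC} identify the FR flow with a regularization path and so determine its limit. See \cite{KLSSZ} for that flow on Polish spaces.

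The closest lower bound is due to Fearnley and Savani \cite{FS}, following \cite{APR,DS}. They show that it is PSPACE-complete to determine the optimal policy found by policy iteration with Dantzig's rule. We borrow their architecture, in which a clock makes two banks of memory write to each other in turn, and their use of self-loops to rescale advantages, which they trace to \cite{MeCo}. Two features of Theorem \ref{thm:exp} have no counterpart for that algorithm. Policy iteration can be simulated in polynomial space, and for a fixed discount factor it runs in polynomial time \cite{Ye}. Among gradient methods, online gradient descent on a designed data stream is PSPACE-hard to predict \cite{CRW}, and replicator dynamics in games are Turing complete \cite{AFP}. In our setting there is one agent and one fixed objective, which never decreases.

Our encoding of a tape in real numbers is that of Siegelmann and Sontag \cite{SS}. The clock uses superpositions of stop operators, known in hysteresis theory as Prandtl--Ishlinskii operators \cite{BS}. It doubles its frequency by composition, as in \cite{Tel}.

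\section{Preliminaries}

\subsection{Markov decision processes}

Let $(S,A,P,r,\gamma)$ be an MDP with Polish $S$ and $A$, bounded measurable $r$, and $\gamma\in(0,1)$. We write $V_\pi$, $Q_\pi$ and $A_\pi=Q_\pi-V_\pi$ for the value, action-value and advantage functions, and $d_s^\pi$ for the normalized occupancy measure from $s$. We assume that the optimal value $V^*$ is attained and satisfies $V^*(s)=\max_aQ^*(s,a)$, as it does in all our examples. Put $A^*(s)=\{a:Q^*(s,a)=V^*(s)\}$. A policy is optimal if and only if it is supported on $A^*(s)$ for every $s$. The performance difference lemma \cite{KL} reads
\begin{equation}\label{eq:pdl}
(V_{\pi'}-V_\pi)(s)=\frac1{1-\gamma}\int_S\int_AA_\pi(s',a)\,\pi'(\mathrm da|s')\,d_s^{\pi'}(\mathrm ds').
\end{equation}

\subsection{FR-PPO and its flow}

Fix a probability measure $\lambda$ on $A$. Let $C\subset L^2_\lambda$ be the set of probability densities. Let $\mathcal C$ be the set of Borel maps $u:S\to C$ with $\|u\|:=\sup_s\|u_s\|_{L^2_\lambda}<\infty$, which we identify with policies. For a step size $\tau>0$ put $\eta=\tau/(1-\gamma)$. FR-PPO, in its statewise form \cite[Lemma C.1]{LSS}, and its flow are
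\begin{equation}\label{eq:frppo}
u_s^{n+1}=\Proj_C\big(u_s^n+\eta A_{u^n}(s,\cdot)\big),
\qquad
\partial_tu_s=\Proj_{T_C(u_s)}A_{u}(s,\cdot).
\end{equation}
Here $T_C$ is the tangent cone, and a factor $1-\gamma$ has been absorbed into the time of the flow. We have $\Proj_C\varphi=(\varphi+c)_+$, where the constant $c$ makes the integral equal to one.

We treat both dynamics together by assigning $\eta=0$ to the flow. The time set is $\T_\eta=\eta\mathbb N_0$ for $\eta>0$, with $u(n\eta)=u^n$, and $\T_0=[0,\infty)$. The policy at time $t$ is $\pi_t$.

\begin{proposition}[{\cite[Theorem 3.5, Propositions E.2 and E.3]{LSS}}]\label{prop:known}
Let $u^0\in\mathcal C$. The flow from $u^0$ exists and is unique. It is the locally uniform limit in $\mathcal C$ of the interpolated iterates as $\eta\downarrow0$. For all $\eta\ge0$ and $s\in S$, the value $V_{\pi_t}(s)$ is nondecreasing in $t$. If $\mathcal C$ contains an optimal policy, then $V_{\pi_t}\to V^*$ along the flow.
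\end{proposition}

\section{Main results}

We first show that the limit exists under the hypothesis used in \cite{LSS} for convergence of the values. We then determine its complexity, and finally drop the hypothesis.

\subsection{Convergence of the policies}

\begin{theorem}[Finite length]\label{thm:conv}
Let $\eta\ge0$ and $u^0\in\mathcal C$, and suppose that $u^*\in\mathcal C$ is optimal. Put
\[
K=\|u^*\|^2+\frac{\gamma}{1-\gamma}\Big(\tfrac12\|u^0-u^*\|^2+\eta\|V^*-V_{\pi_0}\|_\infty\Big).
\]
For every $s\in S$ and all $t_0<t_1<\cdots$ in $\T_\eta$,
\[
\sum_{k\ge0}\TV\big(\pi_{t_{k+1}}(\cdot|s),\pi_{t_k}(\cdot|s)\big)\le K.
\]
Moreover, $u_s(t)$ converges in $L^2_\lambda$ for every $s$, and the limit $\pi_\infty$ is an optimal policy.
\end{theorem}

\subsection{Complexity of the selected policy}

\begin{definition}
An instance of \textsc{Limit} consists of a finite MDP, a reference measure $\lambda$ of full support, a step size $\tau>0$, a state $s^\circ$ and a set $B\subset A$. All numbers are rational and written in binary. FR-PPO is started from $\pi_0(\cdot|s)=\lambda$. The task is to decide whether $\pi_\infty(B|s^\circ)\ge2/3$ or $\pi_\infty(B|s^\circ)\le1/3$, given that one of the two holds.
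\end{definition}

\begin{theorem}[EXPTIME-completeness]\label{thm:exp}
\textsc{Limit} can be solved in exponential time. For every fixed rational $\tau>0$ it is EXPTIME-hard under polynomial-time many-one reductions, in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item there are two actions and $\lambda$ is uniform, with $\gamma$ part of the input;
\item $\gamma$ is any fixed rational number in $(0,1)$, with $A$ and $\lambda$ part of the input.
\end{enumerate}
In the hard instances $|r|\le1$, every action is optimal at $s^\circ$, and $\pi_\infty(B|s^\circ)\in\{0,1\}$. This probability is the same for every smaller step size and for the flow.
\end{theorem}

By the time hierarchy theorem, there is $c>0$ such that no algorithm solves all instances of size $N$ in time $O(2^{N^c})$. In particular, the limit cannot be described by a regularized problem that is solvable in polynomial time. Some optimal policy can of course be found in polynomial time by linear programming.

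\paragraph{Proof ideas.}
At a state with two classes of actions, the probability $p$ of the first class moves with a velocity $f$ proportional to the difference of the action values, and it stops at $0$ and $1$. Comparing the state with a copy that offers only the second class makes the product $pf$ available to other states, with either sign. Signals are thus differences of increasing values, and they may oscillate.

The difficulty is that $p$ can be read only by moving it, and that writing to a state sends a signal onward. We use a reference state for each task. Two states moved with the same velocity reveal the difference of their probabilities without changing it. A state held against $1$ transmits a signal, and a state held against $0$ blocks it. Writing from the boundary computes a positive part. These operations implement $x\mapsto(Mx)_+$. Time discretization changes the result only by a common scalar factor, so it does not disturb the exponentially many digits stored in $x$.

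\begin{remark}[The source of the hardness]
For the FR flow from $\lambda$, the limit found in \cite{MC} solves an entropy-regularized MDP on the action sets $A^*(s)$. In case (b), value iteration approximates it in polynomial time. The $L^2$ geometry alone does not cause the hardness either. Consider the variant $u_s(t)=\Proj_C(1+\int_0^tQ_{u(t')}(s,\cdot)\,\mathrm dt')$, which projects only once. The function $\Phi(x)=\max_{v\in C}\{\langle x,v\rangle-\frac12\|v-1\|_{L^2_\lambda}^2\}$ has gradient $\Proj_C(1+x)$, and $\Phi(0)=0$. By the chain rule, $U=\int_0^tV_{u(t')}\,\mathrm dt'$ satisfies
\[
U(s)=\Phi\big(t\,r(s,\cdot)+\gamma PU(s,\cdot)\big).
\]
This is the fixed point equation of a $\gamma$-contraction, and it determines $u(t)$ without following the trajectory. The hardness of FR-PPO comes from projecting repeatedly.
\end{remark}

\subsection{A continuum of actions}

Fix a universal Turing machine $\mathsf U$.

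\begin{theorem}[Oscillation and undecidability]\label{thm:undec}
Let $\gamma\in(0,1)$ and $\tau>0$ be rational, let $A=[0,1]$, and let $\lambda$ be Lebesgue measure. There are an MDP with finitely many states, a state $s^\circ$ at which every action is optimal, an interval $B$, and a computable map from words $w$ to initial policies with bounded densities, such that the following hold for FR-PPO and for its flow.
\begin{enumerate}[label=(\roman*)]
\item $V_{\pi_t}(s)\uparrow V^*(s)$ for every $s$.
\item At some state $s$, the measures $\pi_t(\cdot|s)$ have no weak limit.
\item If $\mathsf U$ halts on $w$, then $\pi_t(B|s^\circ)=1$ for all large $t$. Otherwise $\pi_t(B|s^\circ)=0$ for all $t$.
\end{enumerate}
Statement (ii) also holds for the initial policy $\lambda$.
\end{theorem}

The continuum of actions holds no information about $\mathsf U$ or $w$. All states but two have at most two classes of actions. The remaining two have the explicit staircase reward \eqref{eq:g}, up to a factor. Their optimal action has no density, so they keep improving forever, and this drives a clock that never stops.

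\section{Limitations and conclusion}

FR-PPO selects an optimal policy whenever one lies in $\mathcal C$, but its selection is EXPTIME-complete to predict, and with a continuum of actions it can be undecidable. The lower bounds are worst-case statements in exact arithmetic. They do not cover sampled advantages or rounding to a fixed precision.

We do not settle the case in which $\gamma$, $A$ and $\lambda$ are all fixed. Theorem \ref{thm:conv} shows why our method stops there. For the flow from $\lambda$ on a finite action space it gives $K\le((1-\gamma)\min_a\lambda(a))^{-1}$. Our clock moves a probability between $0$ and $1$ exponentially often, so it needs either a long horizon or some action of small reference mass. These are cases (a) and (b) of Theorem \ref{thm:exp}.

\appendix
\bigskip\noindent
Appendix \ref{app:conv} proves Theorem \ref{thm:conv} and the upper bound in Theorem \ref{thm:exp}. Appendix \ref{app:net} introduces a class of networks and realizes them by FR-PPO. Appendix \ref{app:sim} builds a clock and a computer from such networks. Appendices \ref{app:hard} and \ref{app:undec} deduce the two lower bounds.

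\section{Convergence and the exponential-time algorithm}\label{app:conv}

\subsection{Finite length: Theorem \ref{thm:conv}}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Let first $\eta>0$, and write $V_n,Q_n,A_n$ for the functions of $u^n$.

\emph{Summability of the value gaps.} This step is the argument of \cite[Theorem 3.6]{LSS}. The variational inequality of the projection gives, at each state,
\[
\eta\langle A_n(s,\cdot),u_s^*-u_s^{n+1}\rangle\le\tfrac12\|u_s^n-u_s^*\|_{L^2_\lambda}^2-\tfrac12\|u_s^{n+1}-u_s^*\|_{L^2_\lambda}^2.
\]
Since $Q_n\le Q_{n+1}$, we have $\langle A_n(s,\cdot),u_s^{n+1}\rangle\le(V_{n+1}-V_n)(s)$. Sum over $n$, integrate against the occupancy measure of $u^*$, and apply \eqref{eq:pdl}. For every $s$ this gives
\begin{equation}\label{eq:regret}
\eta\sum_{n\ge0}(V^*-V_n)(s)\le\Gamma:=\frac{\frac12\|u^0-u^*\|^2+\eta\|V^*-V_0\|_\infty}{1-\gamma}.
\end{equation}

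\emph{The normalizing constants.} Fix $s$. For suitable constants $c_n$,
\begin{equation}\label{eq:cn}
u_s^{n+1}=\big(u_s^n-\eta(V^*(s)-Q_n(s,\cdot))+c_n\big)_+.
\end{equation}
As $Q_n(s,\cdot)\le V^*(s)$, a negative $c_n$ would make the integral smaller than one. Hence $c_n\ge0$ and $u_s^{n+1}\le u_s^n+c_n$. On $A^*(s)$ we have $V^*(s)-Q_n(s,a)=\gamma P(V^*-V_n)(s,a)$. Since $u_s^*$ is supported on $A^*(s)$, Cauchy--Schwarz gives $1/\lambda(A^*(s))\le\|u^*\|^2$. Dropping the positive part in \eqref{eq:cn} and averaging over $A^*(s)$ yields
\begin{equation}\label{eq:avg}
c_n\le\frac1{\lambda(A^*(s))}\int_{A^*(s)}\big(u_s^{n+1}-u_s^n+\eta\gamma P(V^*-V_n)(s,\cdot)\big)\,\mathrm d\lambda.
\end{equation}
The first two terms telescope, so \eqref{eq:regret} gives $\sum_nc_n\le\|u^*\|^2+\gamma\Gamma=K$. The total variation distance between consecutive policies is $\int(u_s^{n+1}-u_s^n)_+\,\mathrm d\lambda\le c_n$. This proves the length bound, and also $u_s^n\le u_s^0+K$. By Proposition \ref{prop:known}, both estimates pass to the flow as $\eta\downarrow0$.

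\emph{The limit.} Let $\eta\ge0$. The length bound makes $u_s(t)$ Cauchy in $L^1_\lambda$. It is dominated by $u_s^0+K\in L^2_\lambda$, so it converges in $L^2_\lambda$. Finally,
\begin{equation}\label{eq:gap}
0\le\langle V^*(s)-Q^*(s,\cdot),u_s(t)\rangle\le(V^*-V_{\pi_t})(s)\to0,
\end{equation}
so the limit is supported on $A^*(s)$.
\end{proof}

\subsection{The upper bound in Theorem \ref{thm:exp}}

\begin{proof}[Proof of the upper bound]
We first bound the termination time, as in \cite{Liu,LW1}, allowing non-uniform $\lambda$. Let $\lambda_{\min}=\min_a\lambda(a)$, and let $\Delta$ be the least positive value of $V^*-Q^*$. If there is no such value, then $\pi_0$ is stationary. Otherwise $\Delta$ has polynomial bit length, because $V^*$ solves a rational linear system.

By \eqref{eq:regret} and monotonicity, $\varepsilon:=\|V^*-V_n\|_\infty\le\Gamma/(\eta n)$. By \eqref{eq:gap}, the suboptimal actions have total mass at most $\varepsilon/\Delta$ under $u_s^n$. Hence \eqref{eq:avg} gives $c_n\le\eta\varepsilon+\varepsilon/(\Delta\lambda_{\min})$. For a suboptimal action $a$, \eqref{eq:cn} then gives
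\[
u_s^{n+1}(a)\le\Big(\frac{2\varepsilon}{\Delta\lambda_{\min}}+\eta\varepsilon-\eta\Delta\Big)_+.
\]
This vanishes once $\varepsilon\le\min\{\Delta/2,\eta\lambda_{\min}\Delta^2/4\}$. Optimal policies are fixed points of \eqref{eq:frppo}. Thus $\pi_\infty=u^N$ for a computable $N$ that is at most exponential in the input size.

On rational inputs one update can be computed in polynomial time. It is Lipschitz on $\mathcal C$ with constant $L_0=1+2\eta\|r\|_\infty/(1-\gamma)^2$, by the Lipschitz bound on the advantage in \cite[Appendix E.3]{LSS}. Perform $N$ updates, rounding after each to a policy within distance $L_0^{-N}/(10N)$. This uses exponentially many bits, and the final error is at most $1/10$.
\end{proof}

\section{Networks and their realization}\label{app:net}

Fix a rational $\gamma\in(0,1)$. Matrix norms are maximal absolute row sums, and $\clip$ is the projection onto $[0,1]$. For $\eta>0$, a time integral $\int_Jf$ means $\eta\sum_{t\in J\cap\T_\eta}f(t)$. Time intervals are closed on the left and open on the right, and their endpoints are rounded up to $\T_\eta$.

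\begin{definition}[Network]
A network consists of a finite set of \emph{cells}, a square matrix $W$ indexed by the cells, and a continuous input $b(t)$. Cell $i$ has a position $p_i\in[0,1]$, a velocity $f_i$ and an output $o_i=p_if_i$, related by
\begin{equation}\label{eq:net}
f=b+Wo.
\end{equation}
For $\eta>0$, $p_i(t+\eta)=\clip(p_i(t)+\eta f_i(t))$. For $\eta=0$, $p_i$ is absolutely continuous, and $\dot p_i$ is almost everywhere the projection of $f_i$ onto the tangent cone of $[0,1]$ at $p_i$. A \emph{scale} is a vector $\ell$ with entries in $(0,\frac12]$ such that $\sum_j|W_{ij}|\ell_j\le\frac\gamma4\ell_i$ for all $i$.
\end{definition}

If a scale exists, \eqref{eq:net} is a contraction in the norm $\max_i|f_i|/\ell_i$. It determines $f$ as a function that is linear in $b$ and Lipschitz in $p$. Trajectories are then unique; for $\eta=0$ this follows from monotonicity of the normal cone and Gr\"onwall's inequality. We may therefore identify a trajectory by exhibiting one. We often use that, if $f_i$ does not change sign on $[t,t')$, then
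\begin{equation}\label{eq:onesign}
p_i(t')=\clip\Big(p_i(t)+\int_{[t,t')}f_i\Big).
\end{equation}

Call a network \emph{layered} if its cells form blocks $I_1,\dots,I_q$, no cell receives an output from a later block, and each diagonal block of $W$ has norm at most $\gamma/8$. For any integer $\Lambda\ge\max\{2,8\|W\|/\gamma\}$, a layered network has the scale
\begin{equation}\label{eq:scale}
\ell_i=\tfrac12\Lambda^{k-q},\qquad i\in I_k.
\end{equation}
Indeed, the block of $i$ contributes at most $\gamma\ell_i/8$, and the earlier blocks contribute at most $\|W\|\ell_i/\Lambda$.

\begin{lemma}[Realization]\label{lem:real}
Consider a network with constant input $b$ and scale $\ell$. Let $B_i\subset A$ satisfy $\lambda(B_i)=\ell_i$. There is an MDP with discount factor $\gamma$, whose states include the cells, with the following property. If each $u_i^0$ is constant on $B_i$ and on its complement, then $p_i(t)=\pi_t(B_i|i)$ is the trajectory of the network, for every $\eta\ge0$.
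\end{lemma}

\begin{proof}
Put $\kappa_i=\ell_i(1-\ell_i)\in[\ell_i/2,\ell_i]$ and $\bar W_{ij}=W_{ij}\kappa_j/\kappa_i$, so that $\|\bar W\|\le\gamma/2$. The states are the cells $i$, copies $\bar\imath$ of them, and an absorbing state $\bot$ with reward zero. The rewards and transition probabilities are as follows, where $\pm$ denotes positive and negative parts.
\begin{center}
\begin{tabular}{lccc}
\toprule
& reward & to $j$ & to $\bar\jmath$\\
\midrule
actions in $B_i$ at $i$ & $b_i/\kappa_i$ & $\bar W_{ij}^+/\gamma$ & $\bar W_{ij}^-/\gamma$\\
other actions at $i$, and all actions at $\bar\imath$ & $0$ & $\bar W_{ij}^-/\gamma$ & $\bar W_{ij}^+/\gamma$\\
\bottomrule
\end{tabular}
\end{center}
The remaining probability, which is at least $1/2$, goes to $\bot$.

For a given policy, let $D_i$ be the action value of the first row minus that of the second. Then $V(i)-V(\bar\imath)=p_iD_i$, and therefore
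\[
D_i=b_i/\kappa_i+\sum_j\bar W_{ij}\big(V(j)-V(\bar\jmath)\big)=b_i/\kappa_i+\sum_j\bar W_{ij}p_jD_j.
\]
So $f_i=\kappa_iD_i$ solves \eqref{eq:net}.

The formula for $\Proj_C$ shows that $u_i^n$ stays constant on $B_i$ and on its complement. By Proposition \ref{prop:known}, so does the flow. Such densities form a segment, parametrized by $p_i\in[0,1]$. The projection of the advantage onto the direction of this segment is $A_u(i,\cdot)-\int A_u(i,\cdot)\,\mathrm d\lambda$. Its integral over $B_i$ is $\ell_i(1-\ell_i)D_i=f_i$. At an endpoint where $f_i$ points outward, the advantage is maximal on the support of $u_i$, so it lies in the normal cone. Hence \eqref{eq:frppo} is the motion of cell $i$.
\end{proof}

\begin{lemma}[Two actions]\label{lem:two}
The same network is realized by an MDP with actions $\{0,1\}$, uniform $\lambda$, and discount factor $\gamma'=1-4(1-\gamma)\min_i\kappa_i$, with $p_i(t)=\pi_t(1|i)$.
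\end{lemma}

\begin{proof}
In the MDP above, merge the actions at $i$ into $1$, standing for $B_i$, and $0$. At the other states keep two identical actions and put $\kappa_s=1/4$. Define $r'(s,a)=4\kappa_sr(s,a)$ and
\[
\gamma'P'(\cdot|s,a)=(1-4\kappa_s)\delta_s+4\kappa_s\gamma P(\cdot|s,a)+\big(\gamma'-1+4\kappa_s(1-\gamma)\big)\delta_\bot.
\]
The coefficients are nonnegative and sum to $\gamma'$. For every policy, the old value function solves the new Bellman equation, and $Q'=(1-4\kappa_s)V+4\kappa_sQ$. The velocity at $i$ is now $\frac14\cdot4\kappa_iD_i=f_i$.
\end{proof}

Multiplying all rewards by $\epsilon>0$ has the same effect on the iterates as replacing $\eta$ by $\epsilon\eta$. For the flow it only changes the unit of time. It is therefore enough to give constructions that work for all $\eta\in[0,\eta_0]$, where $\eta_0>0$ has polynomial bit length. Scaling the rewards then accommodates the prescribed $\tau$ and ensures $|r|\le1$.

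\section{Clocks and simulation}\label{app:sim}

\subsection{Clocks}

A \emph{clock with $N$ sweeps} is a scalar signal $\sigma$, continuous if $\eta=0$, together with times $t_0<\dots<t_N$ in $\T_\eta$ such that
\[
(-1)^{j-1}\sigma\ge0\ \text{ on }J_j=[t_{j-1},t_j),\qquad\int_{J_j}|\sigma|\ge1,
\]
and $\sigma=0$ from $t_N$ on. We allow $N=\infty$, with $t_j\to\infty$. The \emph{phase} at $t\in J_j$ is $\theta(t)=\int_{[t_{j-1},t)}|\sigma|$, and the \emph{mesh} of the sweep is $\delta_j=\eta\sup_{J_j}|\sigma|$. If $F$ is continuous, vanishes outside $[0,1]$ and has total variation $\operatorname{var}F$, then
\begin{equation}\label{eq:riemann}
\Big|\int_{J_j}F(\theta)|\sigma|-\int_0^1F(x)\,\mathrm dx\Big|\le\delta_j\operatorname{var}F.
\end{equation}
For $\eta=0$ this is a change of variables. For $\eta>0$ the first term is a Riemann sum of mesh at most $\delta_j$.

A \emph{cam of size $L$} driven by $\sigma$ consists of $L$ cells with velocities $(L/k)\sigma$, $1\le k\le L$.

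\begin{lemma}[Shaping a signal]\label{lem:cam}
Suppose that the cells of the cam are at $0$ at time $t_0$. Let $F$ be continuous, vanish outside $[0,1]$, and be affine on each interval $[(k-1)/L,k/L]$. Then a fixed linear combination of the outputs equals $F(\theta)|\sigma|$ on every sweep. Its coefficients are rational if the values $F(k/L)$ are.
\end{lemma}

\begin{proof}
For $\theta\ge0$ write $F(\theta)=\sum_{k=1}^Lc_k\min\{L\theta/k,1\}$. Then $\sum_kc_k=F(1)=0$. By \eqref{eq:onesign} and induction on the sweeps, $p_k=\min\{L\theta/k,1\}$ on odd sweeps and $p_k=1-\min\{L\theta/k,1\}$ on even sweeps. In both cases $\sum_kc_k(k/L)o_k=\sigma\sum_kc_kp_k=F(\theta)|\sigma|$.
\end{proof}

\begin{lemma}[Doubling]\label{lem:double}
A cam of size $4$, at $0$ at time $t_0$, turns a clock with $N$ sweeps and meshes at most $\delta\le1/16$ into a clock with $2N$ sweeps and meshes at most $8\delta$.
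\end{lemma}

\begin{proof}
Take $F(1/4)=8$, $F(1/2)=0$ and $F(3/4)=-8$ in Lemma \ref{lem:cam}. Split each sweep at the first time at which $\theta\ge1/2$. The signal $F(\theta)|\sigma|$ is nonnegative on the first part and nonpositive on the second. Each of $F^+$ and $F^-$ has integral $2$ and variation $16$. By \eqref{eq:riemann}, each part has mass at least $2-16\delta\ge1$.
\end{proof}

\subsection{Simulation of a ReLU recursion}

Let $M$ be a rational $d\times d$ matrix. Choose $\nu>0$ such that $1/\nu$ is an integer and $2\nu\max\{1,\|M\|\}\le\gamma/8$. Put $R=8/\nu^2$ and $m=8R+4$.

The network $\mathcal N(M)$ has three blocks. The first is a cam of size $2m$, driven by a clock $\sigma$. The second consists of registers $X_i,Y_i$ and gates $G_i,H_i$, for $0\le i\le d$. The cells with index $0$ serve as references. The third block is a single cell $Z$. With $M_{0j}=0$, the velocities are
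\begin{align*}
f(G_i)&=b_G+\nu\sum_{j=1}^dM_{ij}\big(o(X_j)-o(X_0)\big),&
f(Y_i)&=b_Y+\nu\big(o(G_i)-o(G_0)\big),\\
f(H_i)&=b_H+\nu\big(o(Y_i)-o(Y_0)\big),&
f(X_i)&=b_X+\nu\big(o(H_i)-o(H_0)\big),\\
f(Z)&=16\nu\big(o(H_1)-o(H_0)\big).
\end{align*}
The four control signals $b_X,b_G,b_Y,b_H$ are linear combinations of the outputs of the cam, so the network is layered.

To specify the controls, let $h_k$ be the symmetric tent of integral one on $[(k-1)/m,k/m]$. The $k$th \emph{slot} of a sweep is the time interval on which $\theta\in[(k-1)/m,k/m)$. Its \emph{pulse} is $\omega=h_k(\theta)|\sigma|\ge0$. In each slot, each control is a constant multiple of $\omega$. Lemma \ref{lem:cam} lets us prescribe these multiples freely. The first $m/2$ slots are \emph{erase}, \emph{lift}, and then $R$ repetitions of \emph{open}, \emph{read}, \emph{close}, \emph{return}, with the following multiples.
\begin{center}
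\begin{tabular}{lcccccc}
\toprule
& erase & lift & open & read & close & return\\
\midrule
$b_X$ & $0$ & $1/4$ & $0$ & $1/8$ & $0$ & $-1/8$\\
$b_G$ & $-2$ & $-2$ & $2$ & $2$ & $-2$ & $-2$\\
$b_Y$ & $-2$ & $0$ & $0$ & $0$ & $0$ & $0$\\
$b_H$ & $-2$ & $-2$ & $-2$ & $-2$ & $-2$ & $-2$\\
\bottomrule
\end{tabular}
\end{center}
The last $m/2$ slots are the same, with $(X,G)$ and $(Y,H)$ exchanged.

\begin{proposition}[Simulation]\label{prop:sim}
Let $x^{k+1}=(Mx^k)_+$, and suppose that $x^k\in[0,1]^d$ for all $k$. Suppose that at time $t_0$ we have $p(X_i)=a_0x_i^0/4$ for $i\ge1$, that all other cells are at $0$, and that
\begin{equation}\label{eq:small}
|a_0-1|+4m\sum_j\delta_j\le\frac1{4R}.
\end{equation}
Then $p(Z)$ is nondecreasing, and there are $a_k\in[\frac12,2]$ such that, at time $t_k$,
\[
p(X_i)=\frac{a_kx_i^k}4\quad(1\le i\le d),\qquad p(Z)=\min\Big\{1,\ 4\sum_{j=1}^ka_jx_1^j\Big\}.
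\]
\end{proposition}

\begin{proof}
Consider sweep $j$ and put $\varepsilon=4m\delta_j\le1/(4R)$. Since $\operatorname{var}h_k=4m$, \eqref{eq:riemann} shows that every pulse has mass in $[1-\varepsilon,1+\varepsilon]$. Assume that at the start of the sweep all gates and $X_0$ are at $0$, and that $p(X_i)=\xi_i\in[0,\frac12]$ for $i\ge1$. The positions of the $Y_i$ may be arbitrary. We exhibit the trajectory on the first $m/2$ slots. In doing so we hold all $H_i$ at $0$, and check afterwards that this is consistent.

\emph{The registers $X$.} As $o(H_i)=0$, we have $f(Z)=0$ and $f(X_i)=b_X$. The running integral of $b_X$ starts at $0$ and increases during the lift. After the lift it stays between
\[
\frac{1-\varepsilon}4-\frac{R\varepsilon}4\ge0\qquad\text{and}\qquad\frac{3(1+\varepsilon)}8+\frac{R\varepsilon}4\le\frac12.
\]
Hence no $X_i$ is clipped. It follows that $p(X_i)-p(X_0)=\xi_i$ throughout, and $o(X_i)-o(X_0)=\xi_ib_X$.

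\emph{The gates $G$.} We obtain $f(G_i)=b_G+\nu(M\xi)_ib_X$. The second term has modulus at most $\omega$, so $f(G_i)$ has the sign of $b_G$. In the slots open and close we have $b_X=0$. There all the $G_i$ move together, from $0$ to $1$ and from $1$ to $0$ respectively, because $2(1-\varepsilon)\ge1$. They stay at $1$ during read, and at $0$ during erase, lift and return. Thus $o(G_i)-o(G_0)$ equals $\nu(M\xi)_i\omega/8$ during read, and vanishes in every other slot.

\emph{The registers $Y$.} During erase, $f(Y_i)=-2\omega$, which brings $Y_i$ to $0$. During read, $f(Y_i)=(M\xi)_i\omega/R$. In the other slots it is zero. So $f(Y_i)$ does not change sign after the erase slot, and \eqref{eq:onesign} gives the final position
\[
p(Y_i)=\clip\big(\alpha(M\xi)_i\big).
\]
Here $\alpha\in[1-\varepsilon,1+\varepsilon]$ is the mean mass of the $R$ read pulses. It does not depend on $i$. In particular $p(Y_0)=0$.

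\emph{The gates $H$.} In every slot $|f(Y_i)|\le2\omega$. Hence $f(H_i)\le-2\omega+4\nu\omega\le0$, so the $H_i$ do stay at $0$. By uniqueness we have found the trajectory.

\emph{The second half.} All gates and $Y_0$ are now at $0$. If $p(Y_i)\le\frac12$ for all $i$, the same argument applies to the last $m/2$ slots, with the roles exchanged and the identity in place of $M$. The consistency check becomes $f(G_i)\le-2\omega+4\nu\|M\|\omega\le0$. At the end all gates are at $0$, and $p(X_i)=\alpha'\clip(\alpha(M\xi)_i)$ for some $\alpha'\in[1-\varepsilon,1+\varepsilon]$. In these read slots $f(Z)=16f(X_1)\ge0$, and in all others $f(Z)=0$. So the integral of $f(Z)$ is $16$ times the final position of $X_1$. For the rest of the sweep $\theta\ge1$, all controls vanish, and the last two blocks do not move.

\emph{Induction.} Take $\xi=a_{j-1}x^{j-1}/4$ and $a_j=\alpha\alpha'a_{j-1}$. By \eqref{eq:small}, every partial product of $a_0$ and the factors $\alpha,\alpha'$ lies in $[1-\frac1{2R},e^{1/(2R)}]\subset[\frac12,2]$. By positive homogeneity, $(\alpha M\xi)_+=\alpha a_{j-1}x^j/4\in[0,\frac12]^d$. This verifies the hypothesis of the second half and that of the next sweep, and it gives both formulas.
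\end{proof}

\subsection{Turing machines}

The next lemma is a homogeneous form of the simulation in \cite{SS}. We use deterministic one-tape machines with alphabet $\{0,1\}$ and blank $0$, which move at every step and have an absorbing accepting state. Every Turing machine can be put in this form with polynomial overhead and a polynomial-time encoding of its input.

\begin{lemma}\label{lem:tm}
For each such machine there are a rational matrix $M$ and a polynomial-time map from inputs to rational vectors $x^0$ with the following property. The sequence $x^{k+1}=(Mx^k)_+$ stays in $[0,1]^d$. Its first coordinate is $1/2$ if $4$ divides $k$ and the machine has accepted within $k/4$ steps, and it is $0$ otherwise.
\end{lemma}

\begin{proof}
Encode a binary sequence $(w_i)_{i\ge1}$ by $y=\sum_i(2w_i+1)4^{-i}$. Then $y\in[\frac13,\frac12]$ if $w_1=0$, and $y\in[\frac56,1]$ if $w_1=1$. Hence $w_1=(4y-2)_+-(4y-3)_+$. Deleting the first symbol gives $4y-2w_1-1$, and prefixing a symbol $c$ gives $(y+2c+1)/4$.

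Represent a configuration by the vector $(1,y,y',(e_q)_q)$. Here $y$ encodes the tape to the left of the head, $y'$ encodes the tape from the head onward, and $e_q$ is the indicator of the control state $q$. Given $q$ and the leading symbols $c,c'$, each of the two new codes is an affine function $\phi_{qcc'}(y,y')$ that is at most $4$ on $[0,1]^2$. One step is the composition of four layers, each of which also copies whatever is needed later, including the constant $1$.
\begin{enumerate}
\item Compute $(4y-2)_+$ and $(4y-3)_+$, and likewise for $y'$. The indicators of the leading symbols are now linear in the coordinates.
\item Compute $\chi_{qcc'}=(e_q+\mathbf 1_{\{w_1=c\}}+\mathbf 1_{\{w_1'=c'\}}-2)_+$.
\item For each of the two new codes, compute $(\phi_{qcc'}(y,y')-4(1-\chi_{qcc'}))_+$.
\item Sum these terms over $(q,c,c')$ to get the new codes, and sum the appropriate $\chi_{qcc'}$ to get the new state indicators.
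\end{enumerate}
Because of the constant coordinate, each layer is the positive part of a linear map. All values lie in $[0,2]$. Arrange the four linear maps in a block-cyclic matrix $M$. Start with half the configuration vector in its block and with zero in the other blocks, and list the indicator of the accepting state first.
\end{proof}

\section{Hardness: Theorem \ref{thm:exp}}\label{app:hard}

\begin{proof}[Proof of the lower bound]
In case (a), carry out the construction with the auxiliary discount factor $\gamma=1/2$. Take a language in EXPTIME. On input $w$, a machine for it either accepts within $2^{n-2}$ steps or never accepts, where $n\ge2$ is polynomial in $|w|$. Let $M$ and $x^0$ be given by Lemma \ref{lem:tm}. Place $n$ doubling cams in series before $\mathcal N(M)$. The result is a layered network. Let $\ell'$ be its scale \eqref{eq:scale}.

\emph{The input.} Let $h(t)=(1-|t-1|)_+$. The time integral of $h$, or of a delayed copy, is within $2\eta$ of $1$. Assume that
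\[
0\le\eta\le\eta_0:=\frac{16^{-n}}{40mR}.
\]
We apply three inputs in succession. Components that are not mentioned are zero.

On $[0,2)$, give every cell the input $b_i=-3h(t)\ell_i'/\min_j\ell_j'$. In the norm $\max_i|f_i|/\ell_i'$, \eqref{eq:net} shows that $f$ is at most $4/3$ times as large as $b$. Hence $|(Wo)_i|\le|b_i|/3$ and $f_i\le-2h$. Every cell reaches $0$, whatever its initial position.

On $[2,4)$, give $X_i$ the input $x_i^0h(t-2)/4$ for $i\ge1$, and give every gate the input $-h(t-2)$. The cams and the $Y_i$ have zero velocity, and the gates stay at $0$. At the end $p(X_i)=a_0x_i^0/4$ with $|a_0-1|\le2\eta$, and all other cells are at $0$.

On $[4,6)$, drive the first cam by $2h(t-4)$. This is a clock with one sweep, of mesh at most $2\eta$. By Lemma \ref{lem:double}, $\mathcal N(M)$ receives a clock with $2^n$ sweeps, of mesh at most $2\eta8^n\le1/16$. Condition \eqref{eq:small} holds because $2\eta+8m\eta16^n\le1/(4R)$.

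By Proposition \ref{prop:sim} and Lemma \ref{lem:tm}, $Z$ ends at $1$ if the machine accepts and at $0$ otherwise. From time $6$ on the input vanishes, so $f=0$ and nothing moves.

\emph{Making the input constant.} The input has the form $b_i(t)=\sum_{k=1}^6c_{ik}\min\{t,k\}$. Add a new first block of six cells. They start at a common position $p_0\in(0,\frac12]$ and have constant velocities $v_k=(1-p_0)/k$. Their outputs are
\[
v_kp_0+v_k^2\min\{t,k\}.
\]
So the weights $c_{ik}/v_k^2$, together with a constant input, reproduce $b(t)$. These weights have modulus at most $144|c_{ik}|$, whatever $p_0$ is. We can therefore fix a scale $\ell$ of the form \eqref{eq:scale} for the enlarged network before choosing $p_0$.

\emph{The MDP.} In case (b), cut $[0,1]$ at the $n+4$ values taken by $\ell$. The actions are the resulting intervals, $\lambda$ is their length, and $B_i$ consists of the intervals contained in $[0,\ell_i]$. Let $p_0$ be the value of $\ell$ on the first block, as required by $\pi_0=\lambda$, and apply Lemma \ref{lem:real}. In case (a), take $p_0=1/2$ and apply Lemma \ref{lem:two}.

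Let $s^\circ=Z$, and let $B$ be $B_Z$ or $\{1\}$ respectively. Then $\pi_\infty(B|s^\circ)$ is $1$ if $w$ is accepted and $0$ otherwise. The limit is optimal by Theorem \ref{thm:conv}. At the limit $f(Z)=0$, so every action is optimal at $s^\circ$. There are $O(n)$ states, and all data have polynomial bit length and can be computed in polynomial time. Scaling the rewards as in Appendix \ref{app:net} completes the reduction.
\end{proof}

\section{A perpetual clock: Theorem \ref{thm:undec}}\label{app:undec}

Let $A=[0,1]$ with Lebesgue measure, and define
\begin{equation}\label{eq:g}
g(0)=0,\qquad g(a)=4^{-k}\quad\text{for }4^{-k-1}<a\le4^{-k},\ k\ge0.
\end{equation}
For $t>0$ let $y(t)$ solve $\int(y(t)-g)_+\,\mathrm d\lambda=1/t$. Put $v(t)=t(y(t)-g)_+$, $v(0)=1$, and $e(t)=\int g\,v(t)\,\mathrm d\lambda$.

\begin{lemma}\label{lem:battery}
Consider a state with reward $-g$ whose actions all lead to $\bot$. For $T\ge0$ and $\eta\ge0$, the trajectory started from $v(T)$ is $v(T+t)$. Moreover, $e(t)\to0$. With $T_j=5\cdot4^j$, the function $\psi(t)=e(t)-\frac12e(t/4)$ is affine on $[T_j,T_{j+1}]$ for $j\ge1$, and
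\[
\psi(T_j)=-\tfrac2{15}\big(-\tfrac12\big)^j.
\]
\end{lemma}

\begin{proof}
Let $t,\eta>0$ and $c=(t+\eta)y(t+\eta)-ty(t)$. Since $y$ decreases, $c\le\eta y(t)$. We claim that $(v(t)-\eta g+c)_+=v(t+\eta)$. Where $g<y(t)$ this is an identity, and where $g\ge y(t)$ both sides vanish. Thus $v(t+\eta)=\Proj_C(v(t)-\eta g)$. For $t=0$ the same is immediate from the formula for $\Proj_C$. The statement for the flow follows by letting $\eta\downarrow0$.

Summing geometric series gives
\[
\int(4^{-k}-g)_+\,\mathrm d\lambda=\tfrac15\,16^{-k},\qquad\int g\,(4^{-k}-g)_+\,\mathrm d\lambda=\tfrac4{105}\,64^{-k}.
\]
Hence $y(T_{2k})=4^{-k}$ and $e(T_{2k})=\frac{20}{105}4^{-k}$. On $[T_{2k},T_{2k+2}]$ we have $v(t)=(ty(t)-tg)\mathbf 1_{[0,4^{-k-1}]}$. Normalization makes $ty(t)$ affine there, so $e$ is affine too. Interpolation gives $e(T_{2k+1})=\frac{17}{105}4^{-k}$. Therefore $\psi(T_{2k+1})=\frac1{15}4^{-k}$ and $\psi(T_{2k+2})=-\frac1{30}4^{-k}$.
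\end{proof}

Consequently $\psi(3T_j)=0$ for $j\ge1$. For $j\ge2$, the graph of $\psi$ on $[3T_{j-1},3T_j]$ is a triangle of sign $(-1)^{j-1}$, height $\frac2{15}2^{-j}$ and area $\frac34\,2^j$. The heights are summable, while the areas grow.

\begin{proof}[Proof of Theorem \ref{thm:undec}]
Apply Lemma \ref{lem:tm} to $\mathsf U$, with halting as acceptance. In $\mathcal N(M)$, cell $i$ has external input $\beta_i\sigma$, where $\beta_i>0$ on the cam and $\beta_i=0$ elsewhere. Realize $\mathcal N(M)$ with zero input by Lemma \ref{lem:real}, taking $B_i=[0,\ell_i)$.

Add two states $z_1,z_2$ with rewards $-g$ and $-g/4$, whose actions all lead to $\bot$. Start them from $v(T)$ and $v(T/4)$. By Lemma \ref{lem:battery},
\[
2V_{\pi_t}(z_2)-V_{\pi_t}(z_1)=\psi(T+t).
\]
Choose a rational $\zeta\in(0,1]$ with $\zeta\beta_i/(\gamma\kappa_i)\le1/4$ for all $i$. In the first row of the table in Lemma \ref{lem:real}, redirect probability $2\zeta\beta_i/(\gamma\kappa_i)$ from $\bot$ to $z_2$. In the second row, redirect probability $\zeta\beta_i/(\gamma\kappa_i)$ from $\bot$ to $z_1$. This adds $\zeta\beta_i\psi(T+t)/\kappa_i$ to the equation for $D_i$ and changes nothing else in that proof. So the cells follow $\mathcal N(M)$, driven by $\sigma(t)=\zeta\psi(T+t)$.

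Choose an odd $j_0\ge3$ with $\frac34\zeta2^{j_0}\ge2$, and put $T=3T_{j_0-1}$. Let $\eta\le\eta_0:=1/(16mR)$. Each triangle of $\sigma$ has area at least $2$, and discretization changes this by at most $2\eta$ times its height. Hence $\sigma$ is a clock with infinitely many sweeps, and $\sum_j\delta_j\le\eta$. Condition \eqref{eq:small} holds with $a_0=1$. None of these choices depends on $w$.

Given $w$, start $X_i$ at $x_i^0/4$ for $i\ge1$ and all other cells at $0$, using densities that are constant on $B_i$ and on its complement. Use $\lambda$ at the copies and at $\bot$. Proposition \ref{prop:sim} and Lemma \ref{lem:tm} give (iii), with $s^\circ=Z$ and $B=B_Z$.

A cell $i$ of the cam is at $1$ after every odd sweep and at $0$ after every even sweep. Its policy is thus uniform on $[0,\ell_i)$ and uniform on $[\ell_i,1]$ at arbitrarily late times, which proves (ii). From the initial policy $\lambda$, the same cell has velocity $\beta_i\zeta\psi(t)$, and \eqref{eq:onesign} gives the same conclusion.

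Finally, $\sigma(t)\to0$, so $f(t)\to0$ by \eqref{eq:net}, and every $D_i$ tends to $0$. At $z_1$ and $z_2$ the largest advantage tends to $0$ because $e(t)\to0$. At the remaining states the advantage vanishes. Hence $\sup_{s,a}A_{\pi_t}(s,a)\to0$, and \eqref{eq:pdl} with Proposition \ref{prop:known} gives (i). Since $Q_{\pi_t}\to Q^*$ and $D_Z\to0$, every action is optimal at $s^\circ$. Scaling the rewards accommodates the prescribed $\tau$.
\end{proof}

\end{document}
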